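# Cost Minimization in Multi-Path Communication at Full Throughput: The Maximum Delay Achievable with K Priority Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sender must deliver a given rate through an $n$-node network whose link delays and costs are convex, non-decreasing functions of the load. The goal is to minimize cost while every used path meets a deadline. The known constant-ratio algorithm discards an $\epsilon$ fraction of the traffic and stretches the deadline by $1/\epsilon$. We ask what is possible when nothing may be discarded. With FIFO links, we prove that it is NP-hard to come within a factor $n^{1-\epsilon}$ of the deadline. We then let each link serve $K$ priority classes, whose delays are derived from the FIFO delay function by the conservation law, and keep the FIFO optimum as the benchmark. For every fixed $K\ge2$, a polynomial-time algorithm delivers the full rate at no more than the optimal cost (to any prescribed precision), within a factor $O((\log n)^{1/(K-1)})$ of the deadline. This is nearly optimal: under the Exponential Time Hypothesis, a factor of order $(\log n/\log\log n)^{1/(K-1)}$ is unavoidable. For M/M/1 links, FIFO admits no constant factor unless P = NP, whereas two classes give $1+\sqrt2+\eta$ for any $\eta>0$. They give $4/3+\eta$ if packets may draw their classes at random and the mean delay of each route is counted.**

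## I. Introduction

We study a sender that spreads a stream of rate $R$ over several paths to a receiver. Each link has a delay and a cost, both convex and non-decreasing in its load. The task is to minimize the total cost while no used path has a delay above $D$. Liu, Zeng, Chen, and Liu [1] introduced this problem, called DTC, to model the offloading of real-time IoT workloads.

Their approximation algorithm reaches the optimal cost, but delivers only $(1-\epsilon)R$, with a maximum delay of $D/\epsilon$. Their heuristic respects both constraints but may fail to return a solution. Their other solutions exceed $D$ by ratios that depend on the delay functions and can be unbounded. An application that needs its entire stream thus faces an open question: *at full throughput and optimal cost, how close to the deadline can an efficient algorithm get?*

We show that the answer is governed by the number of priority queues on a link. With one queue, a nearly linear ratio is unavoidable unless P = NP. A second queue adds no capacity and leaves the average delay of a link unchanged, yet it makes the ratio logarithmic.

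**Existing results.** Without costs, Correa, Schulz, and Stier-Moses [2] proved that minimizing the maximum delay is NP-hard, and gave ratios that depend on the delay functions. Roughgarden [3] showed that a Nash flow has ratio $n-1$. The $(1-\epsilon,1/\epsilon)$ trade-off originates in [4]. Constant link delays admit an approximation scheme based on time-expanded networks [5]. For M/M/1 links, Ben-Ameur *et al.* [6] recently proved strong NP-hardness with three sessions, and derived an approximation algorithm from a convex-envelope relaxation. We know of no earlier hardness ratio for this problem that grows with $n$. The linear hardness in [7] concerns a different task, choosing the subnetwork with the best equilibrium.

Our class delays come from the conservation law [8]. Mixing priority orders to reach prescribed mean delays at one queue is classical [9]. Per-link priorities have also been used for admission control [10] and studied in selfish routing [11].

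**Contributions.** Tab. I summarizes our results.

▷ For every fixed $K\ge2$, we achieve full throughput, optimal cost, and a delay ratio of $O((\log n)^{1/(K-1)})$ (Thm. 3). The algorithm cuts the paths of a convex relaxation into segments and splices them together in a new order.

▷ We show that the exponent $1/(K-1)$ is optimal for every fixed $K\geq2$ under the Exponential Time Hypothesis (ETH). For $K=1$, which is the model of [1], the same construction gives NP-hardness within $n^{1-\epsilon}$ (Thm. 1).

▷ For M/M/1 links, the running example of [1], one class allows no constant ratio unless P = NP (Thm. 2), while two classes do (Thm. 5).

▷ If packets may draw their classes at random ("marking"), a ratio of $1+\eta$ is reached with $O(\eta^{-1}\log(n/\eta))$ classes, and with $O(\log(1/\eta))$ classes on M/M/1 links (Thms. 4 and 5).

TABLE I. DELAY RATIOS IN POLYNOMIAL TIME AT FULL THROUGHPUT.

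| Links | Classes | Achieved | Ruled out |
|---|---|---|---|
| Convex | 1 | $(1+\eta)(n-1)$ | $n^{1-\epsilon}$ (P ≠ NP) |
| Convex | fixed $K\ge2$ | $O((\log n)^{1/(K-1)})$ | constants (P ≠ NP); $o((\log n/\log\log n)^{1/(K-1)})$ (ETH) |
| Convex | $O(\eta^{-1}\log(n/\eta))$ | $1+\eta$ with marking | |
| M/M/1 | 1 | $(1+\eta)(n-1)$ | constants (P ≠ NP) |
| M/M/1 | 2 | $1+\sqrt2+\eta$; $4/3+\eta$ with marking | |
| M/M/1 | $O(\log(1/\eta))$ | $1+\eta$ with marking | |

Note: class delays follow (2) below. Every algorithm matches the optimal FIFO cost to any prescribed precision.

## II. Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ nodes, a sender $s$, and a receiver $t$. Link $e$ has a delay $d_e(x_e)$ and a unit cost $c_e(x_e)$ at load $x_e$. Both functions are non-negative, non-decreasing, differentiable, and convex. A delay may tend to $+\infty$ at a capacity.

A flow $f$ assigns rates to simple $s$–$t$ paths. We write $|f|$ for its total rate, $\mathcal C(f)=\sum_e x_ec_e(x_e)$ for its cost, and $\mathcal M(f)$ for the largest delay of a path with positive rate. The problem of [1] is

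$$(\mathsf{DTC}):\quad \min\ \mathcal C(f)\quad\text{s.t.}\quad \mathcal M(f)\le D,\quad |f|=R. \tag{1}$$

We take $D>0$ and denote an optimal solution by $f_{\mathsf{OPT}}$.

**Priority classes.** A *route* is a path together with a class in $\{1,\dots,K\}$ for each of its links, where class 1 has the highest priority. A *$K$-class flow* assigns rates to routes. Let $\sigma_{e,k}$ be the load of classes $1,\dots,k$ on $e$, and let $g_e(x)=x\,d_e(x)$. A non-empty class $k$ has delay

$$d_{e,k}=\frac{g_e(\sigma_{e,k})-g_e(\sigma_{e,k-1})}{\sigma_{e,k}-\sigma_{e,k-1}}. \tag{2}$$

In words, the top $k$ classes do not notice the others, so their joint backlog is that of a FIFO queue with load $\sigma_{e,k}$. Little's law then gives (2). Delays add along a route, and $\mathcal M(f)$ is the largest delay of a route with positive rate. For $K=1$ we recover the model of (1).

**Delay function example.** For an M/M/1 link, $d(x)=1/(v-x)$, and (2) is the standard preemptive-priority formula $v/((v-\sigma_{k-1})(v-\sigma_k))$. For other functions, (2) is our modeling assumption. As in [1], the model is at the flow level: a link's delays depend only on its loads.

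**Marking.** A *marked route* specifies a distribution over classes on each link, from which packets draw independently. Its loads and its delay are expectations. Our algorithms use marking only where stated, and our lower bounds allow it.

**Computation.** We assume that $d_e$ and $c_e$ can be evaluated exactly at rational points in polynomial time. We also assume that their slopes are at most exponential in the input size, on $[0,R]$ for $c_e$ and wherever $d_e\le2D$ for $d_e$. Our algorithms take parameters $\eta\in(0,1/2]$ and $\delta>0$. "Polynomial time" means polynomial in the input size, $1/\eta$, and $\log(1/\delta)$.

*Lemma 1:* (i) $d_{e,k}\ge d_e(\sigma_{e,k})$. (ii) The load-weighted mean of the class delays is $d_e(x_e)$. (iii) Lowering class loads raises no class delay.

*Proof:* Part (i) follows from $g_e(\sigma_{e,k-1})\le\sigma_{e,k-1}d_e(\sigma_{e,k})$, and (ii) by telescoping. For (iii), $g_e$ is convex, so the slope of a chord is non-decreasing in both endpoints. ■

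By (iii), we may build flows on walks and delete the cycles afterwards.

An algorithm has *delay ratio* $\rho$ with $K$ classes if, whenever (1) is feasible, it returns a $K$-class flow with $|f|=R$ and $\mathcal M(f)\le\rho D$. We use ETH in the form that satisfiability of 3CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [12].

*Theorem 1:* Fix $K$. The following hold for polynomial-time algorithms with $K$ classes, even if marking is allowed, cost is ignored, and all delay functions are piecewise quadratic.

(a) For $K=1$ and any fixed $\epsilon>0$, the delay ratio $n^{1-\epsilon}$ is impossible unless P = NP.

(b) Every constant delay ratio is impossible unless P = NP.

(c) For $K\ge2$, there is $\gamma_K>0$ such that a delay ratio of $\gamma_K(\log n/\log\log n)^{1/(K-1)}$ for all large $n$ is impossible unless ETH fails.

*Theorem 2:* Unless P = NP, no polynomial-time algorithm with one class has a constant delay ratio, even if all links are M/M/1.

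Both proofs are in the Appendix.

## III. A Convex Relaxation

We let each path choose the delay it is charged on a link, and let the link mix the corresponding FIFO operating points. This combines time expansion [5] with a link-wise convexification similar in spirit to [6].

Let $D'=(1+\eta)D$ and $\Delta=\eta D/(2n)$. A *level* of $e$ is a multiple $\ell$ of $\Delta$ with $d_e(0)+\Delta\le\ell\le D'$. Set $u_{e,\ell}=R$ if $d_e(R)\le\ell$. Otherwise use bisection to find $u_{e,\ell}$ with $\ell-\Delta<d_e(u_{e,\ell})\le\ell$.

A *leveled path* $p$ has a level $\ell_{p,e}$ on each of its links, with $\sum_{e\in p}\ell_{p,e}\le D'$. Given rates $f_p\ge0$ on leveled paths, let $x_{e,\ell}$ be the rate that uses $e$ at level $\ell$, and let $x_e=\sum_\ell x_{e,\ell}$. We solve

$$\min\sum_e x_ec_e(x_e)\quad\text{s.t.}\quad\sum_pf_p=R,\qquad\sum_\ell\frac{x_{e,\ell}}{u_{e,\ell}}\le1\quad\forall e\in E. \tag{3}$$

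*Lemma 2:* If (1) is feasible, we can find in polynomial time a solution of (3) that has polynomially many paths and costs at most $\mathcal C(f_{\mathsf{OPT}})+\delta$.

*Proof:* Give each link used by $f_{\mathsf{OPT}}$ the least level $\ell\ge d_e(x_e)+\Delta$. Then $u_{e,\ell}\ge x_e$, and the levels of a used path sum to at most $D+2n\Delta=D'$. So $f_{\mathsf{OPT}}$ is feasible for (3).

Leveled walks are paths in the acyclic network with arcs $(a,\tau)\to(b,\tau+\ell)$, where $\ell$ is a level of the link $(a,b)$ and times are multiples of $\Delta$ up to $D'$. In arc variables, (3) minimizes a convex function over a rational polytope of polynomial size. The ellipsoid method finds a feasible point within $\delta$ of the optimum [13]. We decompose it into walks and delete cycles, which only lowers the $x_{e,\ell}$. ■

*Lemma 3:* In a solution of (3), every link $e$ and every set $L$ of levels satisfy

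$$g_e\Big(\sum_{\ell\in L}x_{e,\ell}\Big)\le\sum_{\ell\in L}\ell\,x_{e,\ell}.$$

In particular, $d_e(x_e)\le D'$ on every used link.

*Proof:* The numbers $y_\ell=x_{e,\ell}/u_{e,\ell}$ sum to at most 1, and $g_e(0)=0$. By convexity, the left side is at most $\sum_{\ell\in L}y_\ell\, g_e(u_{e,\ell})\le\sum_{\ell\in L}y_\ell u_{e,\ell}\,\ell$. ■

Ignoring the levels therefore gives a one-class flow with delay ratio $(1+\eta)(n-1)$. By Thm. 1(a), this is essentially the best possible with one class.

## IV. An Approximation Algorithm

Fix $K\ge2$ and a solution from Lem. 2. Discard unused links and scale time so that $D'=1$. Split each delay into a fixed part and a congestion part:

$$b_e=d_e(0),\qquad a_e=d_e(x_e)-b_e\in[0,1].$$

The fixed parts on a leveled path sum to at most 1, but the congestion parts may sum to $n-1$. Priority can shrink the congestion part substantially, but only for a small share of the traffic.

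We therefore cut the bulk of the flow into short segments. A smaller copy of the flow brings traffic to each segment and takes it away again. That copy is cut in turn and served by a still smaller one. Smaller copies receive higher priority and can afford longer segments.

**Layers.** Let

$$q=\lceil(\log_2n)^{1/(K-1)}\rceil,\qquad m=(K-1)q,\qquad A_i=2^{q^i}\quad(0\le i\le K-1).$$

Then $A_{i+1}=A_i^q$ and $A_{K-1}\ge n$. Layer $j\in\{0,\dots,m\}$ belongs to *tier* $i(j)=\lfloor j/q\rfloor$. Define weights by $w_{j+1}=w_j/A_{i(j)}$ and $\sum_jw_j=1$. Layer $j$ holds a copy of each path $p$ with rate $w_jf_p$, served in class $K-i(j)$.

**Cuts.** For a copy in layer $j<m$, lay its links along the real line as consecutive half-open intervals of lengths $a_e$. Draw $\theta$ uniformly from $[0,A_{i(j)})$. A link is a *cut* if its interval meets $\theta+A_{i(j)}\mathbb Z$. This happens with probability $a_e/A_{i(j)}$.

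**Pivots.** A copy of $p$ in layer $j\ge1$ independently picks at most one *pivot*, choosing $e\in p$ with probability

$$\ell_{p,e}\cdot\frac{x_ea_e}{\sum_\ell\ell\,x_{e,\ell}}.$$

The fraction is at most 1 by Lem. 3, so these probabilities sum to at most 1.

No sampling is needed. Each copy has $O(n^2)$ possible outcomes, and we divide its rate among them in proportion to their probabilities.

**Segments.** Sever every copy at the tail of each cut and at the tail of its pivot. If the pivot is also a cut, sever twice, pivot first. The resulting pieces, possibly empty, are the *segments*.

For each link $e$ and $0\le j<m$, create two junctions $\mathsf{down}(e,j)$ and $\mathsf{up}(e,j)$, both located at the tail of $e$. A segment of layer $j$ becomes an arc of an auxiliary network:

- It starts at $\mathsf{down}(e,j)$ if it begins at a cut $e$, at $\mathsf{up}(e,j-1)$ if it begins at its pivot $e$, and at $s$ otherwise.
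- It ends at $\mathsf{up}(e,j)$ if it stops at a cut $e$, at $\mathsf{down}(e,j-1)$ if it stops at its pivot $e$, and at $t$ otherwise.

**Algorithm 1** Cutting and Splicing

```
1: Solve (3) as in Lem. 2
2: Copy the solution into layers 0,...,m and assign their classes
3: Sever the copies at their cuts and pivots
4: Decompose the auxiliary flow into s-t paths
5: Concatenate the segments of each path, keeping their classes
6: Delete cycles and return the resulting routes
```

*Lemma 4:* The segments form an $s$–$t$ flow of rate $R$ in the auxiliary network. This network is acyclic, and its paths have at most $2m+1$ arcs.

*Proof:* In layer $j$, the rate that is cut at $e$ is $w_jx_ea_e/A_{i(j)}$. In layer $j+1$, the rate that pivots at $e$ is $w_{j+1}x_ea_e$. These are equal, so both junctions indexed by $(e,j)$ are balanced. The rate leaving $s$ is $R$.

Rank the nodes in the order

$$s,\ \mathsf{down}(\cdot,m-1),\dots,\mathsf{down}(\cdot,0),\ \mathsf{up}(\cdot,0),\dots,\mathsf{up}(\cdot,m-1),\ t.$$

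An arc of layer $j$ strictly increases the rank unless it leads from $\mathsf{up}(\cdot,j-1)$ to $\mathsf{down}(\cdot,j-1)$. Such an arc would require a copy with two pivots. ■

*Lemma 5:* Before Line 6, every segment has delay at most 7.

*Proof:* Let $W_i$ be the total weight of tiers $i$ and above, with $W_K=0$. The weights at least halve from one layer to the next, so $W_{i+1}\le W_i/2$. For $i\ge1$ we have $w_{iq}=w_{(i-1)q}/A_i\le1/A_i$, and hence $W_i\le2/A_i$. This also holds for $i=0$.

Convexity gives $b_e\le d_e(Wx_e)\le b_e+Wa_e$ for $W\in[0,1]$. By (2), the delay of tier $i$ on $e$ is at most

$$\frac{W_i(b_e+W_ia_e)-W_{i+1}b_e}{W_i-W_{i+1}}\le b_e+2W_ia_e\le b_e+\frac{4a_e}{A_i}.$$

A segment lies on one leveled path, so its $b_e$ sum to at most 1. In tier $i<K-1$, only its first link can be a cut, so its $a_e$ sum to at most $A_i+1\le\frac32A_i$. In tier $K-1$ they sum to at most $n\le A_{K-1}$. The delay is thus at most $1+6$. ■

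*Theorem 3:* Fix $K\ge2$ and suppose that (1) is feasible. In polynomial time, Algorithm 1 returns a $K$-class flow $f$, without marking, such that

$$|f|=R,\qquad\mathcal C(f)\le\mathcal C(f_{\mathsf{OPT}})+\delta,$$

$$\mathcal M(f)\le7(1+\eta)\Big(2(K-1)\big\lceil(\log_2n)^{1/(K-1)}\big\rceil+1\Big)D.$$

*Proof:* By Lem. 4, Line 4 uses up every segment and delivers rate $R$. Lines 2–5 therefore preserve all link loads, and hence the cost. By Lems. 4 and 5, each walk has delay at most $7(2m+1)D'$. Line 6 raises neither cost nor delay. There are polynomially many segments, and all numbers have polynomial length. ■

## V. Approaching the Deadline

We now keep the paths of (3) and assign classes link by link. If traffic of level $\ell$ always gets delay at most $\rho\ell$, the maximum delay is at most $\rho D'$. Throughput and cost are unchanged.

Fix a used link and omit its index. Breakpoints $0=\sigma_0<\dots<\sigma_k=x$ define class delays $\lambda_1\le\dots\le\lambda_k$ through (2). Writing $z_+=\max(z,0)$, put

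$$F(\lambda)=\sum_{j}(\sigma_j-\sigma_{j-1})(\lambda-\lambda_j)_+=\max_{0\le j\le k}\big(\lambda\sigma_j-g(\sigma_j)\big).$$

*Lemma 6:* Suppose that $\sum_\ell x_\ell(\lambda-\rho\ell)_+\le F(\lambda)$ for $\lambda=\lambda_1,\dots,\lambda_k$. Then a linear program finds a marking with these breakpoints under which each level $\ell$ has mean delay at most $\rho\ell$.

*Proof:* The left side is convex and non-decreasing in $\lambda$, with slope at most $x$. The function $F$ vanishes up to $\lambda_1$, is linear between consecutive $\lambda_j$, and has slope $x$ after $\lambda_k$. So the inequality holds for all $\lambda$.

Let $X$ be the class delay and $Y$ be $\rho$ times the level, each distributed in proportion to load. We have shown $\mathbb E(\lambda-Y)_+\le\mathbb E(\lambda-X)_+$ for all $\lambda$. By Strassen's theorem [14], this condition implies that there is a coupling with $\mathbb E[X\mid Y]\le Y$. Such a coupling is the required marking, and its constraints are linear. ■

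*Theorem 4:* If (1) is feasible, we can find in polynomial time a marked flow with $O(\eta^{-1}\log(n/\eta))$ classes such that $|f|=R$, $\mathcal C(f)\le\mathcal C(f_{\mathsf{OPT}})+\delta$, and $\mathcal M(f)\le(1+\eta)D$.

*Proof:* Round each level $\ell$ up to the nearest number $\hat\ell$ of the form $\Delta(1+\eta)^j$. Take as breakpoints the distinct cumulative loads, in order of $\hat\ell$. For any $\lambda$, the levels with $\hat\ell<\lambda$ have total load $\sigma_j$ for some $j$. By Lem. 3,

$$\sum_\ell x_\ell\big(\lambda-(1+\eta)\ell\big)_+\le\sum_{\hat\ell<\lambda}x_\ell(\lambda-\hat\ell)\le\lambda\sigma_j-g(\sigma_j)\le F(\lambda).$$

Lem. 6 gives the ratio $(1+\eta)^2$. Running the procedure with $\eta/3$ proves the claim. ■

For M/M/1 links, the number of classes need not depend on the network.

*Theorem 5:* Suppose that all links are M/M/1 and (1) is feasible. We can find in polynomial time a flow with $|f|=R$, $\mathcal C(f)\le\mathcal C(f_{\mathsf{OPT}})+\delta$, and $\mathcal M(f)\le(\rho+\eta)D$ in each of these cases:

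(a) $\rho=1+\sqrt2$, with two classes and no marking;

(b) $\rho=4/3$, with two classes and marking;

(c) $\rho=1$, with $O(\log(1/\eta))$ classes and marking.

The proof is in the Appendix. The class sizes in (b) are simple: any link loaded beyond a quarter of its capacity carries exactly that quarter at high priority.

## VI. Conclusion and Future Work

At full throughput and optimal FIFO cost, the best polynomial-time delay ratio is nearly linear with one class, unless P = NP. With a fixed number $K\ge2$ of classes obeying (2), it is of order $(\log n)^{1/(K-1)}$ under ETH, up to a factor $(\log\log n)^{1/(K-1)}$. On M/M/1 links, two classes give a small constant.

Three questions remain. The first is to close the $\log\log n$ gap. The second is whether $4/3$ is optimal for two marked classes on M/M/1 links. The third is whether the guarantees extend to packet-level stochastic networks, where priorities also change the arrival processes downstream.

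## Appendix

### Proof of Thm. 1

We start with a gadget. Its variable and clause networks are in the style of Even, Itai, and Shamir [15]. A *path* of a two-terminal network joins its terminals, and we identify it with its set of links.

*Lemma 7:* Fix $K$. From a 3CNF formula $\varphi$ we can build in polynomial time a set $\Omega$, partitioned into *groups*, and two-terminal acyclic networks $H_1,\dots,H_K$, each with link set $\Omega$, such that:

(i) If $\varphi$ is satisfiable, there are pairwise disjoint paths $P_i^*$ of $H_i$, and every group has a link on none of them.

(ii) Otherwise, for any paths $P_i$ of $H_i$, the set $P_1\cap\dots\cap P_K$ contains a whole group.

*Proof:* By adding tautological clauses, assume that every literal occurs. Let $O$ be the set of literal occurrences. Define three networks with link set $O$:

- $\mathsf{All}$ puts all links in series.
- $\mathsf{Cl}$ puts the clauses in series, with the occurrences of each clause in parallel.
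- $\mathsf{Var}$ puts the variables in series, each as two parallel chains holding its positive and its negative occurrences.

A path of $\mathsf{Var}$ is the set of occurrences made false by some assignment. If $\varphi$ is unsatisfiable, it contains a whole clause, and so meets every path of $\mathsf{Cl}$.

Let $\Omega$ consist of the tuples over $O$ with one *pair coordinate* for each $1\le i<i'\le K$ and one *private coordinate* for each $i$. Build $H_i$ by substitution: start with a network for the first coordinate, replace each of its links by a network for the second, and so on. Take the pair coordinates first, in an order common to all $i$, then private coordinate $i$, then the rest.

At pair coordinate $(i,i')$, network $H_i$ uses $\mathsf{Var}$ and $H_{i'}$ uses $\mathsf{Cl}$. At private coordinate $i$, network $H_i$ uses $\mathsf{Var}$. In all other cases we use $\mathsf{All}$. A group is specified by a value for each pair coordinate and a clause for each private coordinate.

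For (i), fix a satisfying assignment. Follow its false occurrences in every copy of $\mathsf{Var}$, and true occurrences in every copy of $\mathsf{Cl}$. Two paths are then separated by their pair coordinate. Each group has a link whose private coordinates are all true, and no path uses it.

For (ii), go through the pair coordinates in order. At each one, only two paths make a choice, and their choices meet. So we can descend into a copy traversed by all $K$ paths. After the last pair coordinate, $P_i$ contains a whole clause in private coordinate $i$, combined with all values of the other private coordinates. These $K$ clauses specify a common group. ■

**The network.** Fix an integer $T\ge3$ and set

$$N=|\Omega|,\quad B=16KN^2T^K,\quad\tau_0=0,\quad\tau_i=T^i,\quad\Lambda_i=B^{2\tau_{i-1}}\quad(1\le i\le K).$$

There are $S=\tau_K+1$ *stages* and $\Lambda_K$ *positions*. Partition the positions into *$i$-blocks* of $\Lambda_i$ consecutive positions. These partitions are nested. Let $\mu_j=B^{-j}$.

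A *$(\beta,\kappa)$-link* has delay $\beta+T\big((x-\kappa)_+/\xi\big)^2$, where $\xi$ is fixed below. We call $\kappa$ its capacity.

For each stage $j$ and position $z$, the *cell* $(j,z)$ contains:

- a hub $h(j,z)$;
- for each element of $\Omega$, a *shared link* with its own end nodes and delay $x/\mu_j$;
- a *ramp of type 0*, with constant delay 1, from the hub to the tail of each shared link;
- for each group, a node reached by zero-delay links from the heads of the group's shared links, and an *exit* $(0,\mu_j)$-link from this node to $t$.

For each stage $j<S$, type $i\in\{1,\dots,K\}$, and $i$-block, we add a *lane*. Put one copy of $H_i$ per cell of the block in series, in order of position. Replace each of its links $(a,a')$ by two *connectors*: one from $a$ to the tail of the corresponding shared link, and one from the head of that link to $a'$. For each $z$ in the block, add *ramps* from $h(j,z)$ to the first node of the lane, and from its last node to $h(j+1,z)$. These links have type $i$ and belong to stage $j$, with

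$$\text{connectors: }\Big(\frac1{B\Lambda_i},\frac{\mu_j}{\Lambda_i^2}\Big),\qquad\text{ramps: }\Big(\frac1{6\tau_i},\frac{\mu_j}{\Lambda_i^2}\Big).$$

Join $s$ to all hubs of stage 1 by zero-delay links. Let $R$ be the total capacity of the exits and $X$ their number. Set $\xi=\mu_S/(2X\Lambda_K^2)$, $D=2K+3$, and $c_e\equiv1$. The network has $n=\Theta(T^KN\Lambda_K)$ nodes and can be written down in time polynomial in $n$.

*Lemma 8:* If $\varphi$ is satisfiable, then (1) is feasible.

*Proof:* We send rate $\mu_k$ to each exit of each cell $(k,z)$, through the hubs of position $z$. In stage $j<k$, this traffic takes the lane of the least type $i$ with $k-j\le6\tau_i$, and follows $P_i^*$ in each cell. In stage $k$, it takes a ramp of type 0 and a link of the exit's group that lies on no $P_i^*$.

A lane of type $i$ in stage $j$ carries at most

$$\Lambda_iN\sum_{k>j+6\tau_{i-1}}\mu_k\le\frac{2N}{B}\cdot\frac{\mu_j}{\Lambda_i^2},$$

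so no capacity is exceeded. By Lem. 7(i), each shared link serves at most one lane or one exit.

Crossing a lane thus takes at most $2N^2/B$ on shared links and $2N/B$ on connectors. Over $T^K$ stages this totals at most 1. Ramps of each type $i\ge1$ contribute at most 2, and the last stage contributes 2. The sum is at most $2K+3$. ■

*Lemma 9:* If $\varphi$ is unsatisfiable, every marked $K$-class flow of rate $R$ has maximum delay at least $T/(16K)$.

*Proof:* Suppose that the maximum delay is $M<T/(16K)$. By Lem. 1(ii), a link of capacity $\kappa$ carries at most $\kappa+\xi\le2\kappa$. Since $R$ is the total exit capacity, every exit of stage $j$ carries at least $\mu_j-X\xi\ge\mu_j/2$.

Expand the marked routes into ordinary ones according to their probabilities. Class loads do not change, and the routes that exit from any given cell have average delay at most $M$.

For $0\le i<K$, call a cell of stage $j$ *$i$-clear* if there are paths $P_{i+1},\dots,P_K$ of $H_{i+1},\dots,H_K$ whose intersection, viewed as a set of shared links of the cell, satisfies

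$$\sum_{e\in P_{i+1}\cap\dots\cap P_K}\sigma_{e,K-i}<\frac{\mu_j}{2\Lambda_{i+1}}. \tag{4}$$

Fix such paths and call their intersection the *core*. Every cell is $K$-clear, with core $\Omega$. No cell is $0$-clear: its core would contain a group by Lem. 7(ii), a group carries at least $\mu_j/2$, and $\Lambda_1=1$.

An *$i$-box* consists of the cells of one $i$-block in $\tau_i$ consecutive stages before stage $S$. We prove the following claim.

*In any $i$-box with $1\le i\le K$, the cells that are $i$-clear but not $(i-1)$-clear make up a fraction at most $16M/T$.*

The claim yields a contradiction. Start with the $K$-box, in which all cells are $K$-clear. For $i\geq2$, an $i$-box is a disjoint union of $(i-1)$-boxes. Apply the claim, pass to the sub-box with the most $(i-1)$-clear cells, and repeat. Each of the $K$ applications loses a fraction below $1/K$, so some cell is $0$-clear.

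To prove the claim, let $k$ be the stage just after the box, and let $z$ be a position in its block. Draw a route $Q$, in proportion to rate, among those that exit from $(k,z)$. These routes have total rate at least $\mu_k/2$. We bound three events, using $\sum_{j\ge k-\tau_i}\mu_j\le2\mu_kB^{\tau_i}$. The last two are empty when $i=K$.

1. *$Q$ has delay above $2M$.* This has probability at most $1/2$.

2. *$Q$ uses a type above $i$ in stages $k-\tau_i,\dots,k$.* Let $i'$ be the highest type it uses there. Links of type at most $i'$ never join two $i'$-blocks, so $Q$ uses a type-$i'$ lane of the $i'$-block containing $z$. Such a lane in stage $j$ has at most $4N\Lambda_{i'}$ ramps and connectors. Their loads sum to at most $8N\mu_j/\Lambda_{i'}\le8N\mu_jB^{-2\tau_i}$. Summing over $j$ and $i'$ bounds the probability by $32KNB^{-\tau_i}\le1/8$.

3. *$Q$ has class at most $K-i$ on a core link of an $i$-clear cell of the box.* By (4), such routes have total rate at most $\Lambda_i\mu_kB^{\tau_i}/\Lambda_{i+1}=\mu_kB^{2\tau_{i-1}-\tau_i}$. The probability is at most $2/B\le1/8$.

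Fix a route $Q$ that avoids all three events. Throughout the box it stays in the $i$-block of $z$, and it uses exactly two ramps per stage.

A ramp of type below $i$ has delay at least $1/(6T^{i-1})$. Such ramps therefore occur in at most a fraction $12M/T$ of the stages of the box. In every other stage, $Q$ travels from the first to the last node of the type-$i$ lane. Connectors allow it to move only within a cell or on to the next one, so it crosses each cell of the block exactly once.

There are at most $4M\Lambda_i$ cells in which $Q$ spends $1/(2\Lambda_i)$ or more on shared links and their connectors. They form at most a fraction $4M/T$ of the box.

Consider an $i$-clear cell, in stage $j$, outside these two exceptional sets. For $i\ge2$, a connector of type below $i$ has delay at least $1/(B\Lambda_{i-1})\ge1/\Lambda_i$. For $i=1$ there is no such connector. Hence $Q$ uses only type-$i$ connectors in this cell, and its shared links there form a path $P_i$ of $H_i$.

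On each core link $e$ in $P_i$, the class of $Q$ is at least $K-i+1$. By Lem. 1(i), its delay on $e$ is at least $\sigma_{e,K-i+1}/\mu_j$. These delays sum to less than $1/(2\Lambda_i)$. So the cell is $(i-1)$-clear, which proves the claim. ■

*Proof of Thm. 1:* By Lems. 8 and 9, an algorithm with delay ratio below $T/(16K(2K+3))$ decides $\varphi$. We run it for its polynomial time bound and check its output.

For (a), we have $n=\Theta(TN)$, and we take $T=N^{\lceil2/\epsilon\rceil}$. For (b), we take $T$ to be a large constant, so that $n$ is polynomial in $N$.

For (c), let $\varphi$ have $m$ clauses and take $T=\lceil m^{1/K}\rceil$. Then $\log n=\Theta(T^{K-1}\log m)=o(m)$ and $\log\log n=\Theta(\log m)$. Thus $T=\Theta((\log n/\log\log n)^{1/(K-1)})$, while time polynomial in $n$ is $2^{o(m)}$. ■

### Proof of Thm. 2

We use the following consequence of [16], with vertex weights removed by duplicating vertices. For every fixed integer $h\ge3$, it is NP-hard to distinguish $m$-vertex hypergraphs that have a vertex cover of size at most $m/h$ from those in which every set of at least $m/2$ vertices contains a hyperedge.

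Let there be $q\ge2$ hyperedges. Set $L=2q^h$ and $F_{h+1}=2L$. For $j=h,\dots,1$, set

$$V_j=qF_{j+1}+2mL,\qquad F_j=mV_j-2mL,$$

and let $R=F_1$ and $D=4$.

A *module* of depth $j$ has an input node, a spill node, and a node for each vertex and each hyperedge. A chain of $L$ links of capacity $V_j$ leads from the input to each vertex node. *Fast* links of capacity $R+h$ lead from each vertex node to the spill node and to the hyperedges containing that vertex. Each hyperedge node is the input of its own module of depth $j+1$, or is a leaf if $j=h$. The input at depth 1 is $s$.

Spill nodes and leaves have exits to $t$, with *nominal rates* $F_j-qF_{j+1}$ and $F_{h+1}$ respectively. The capacity of an exit is its nominal rate plus 1. There are at most $L$ exits, and their nominal rates sum to $R$. A chain with spare capacity $r$ has delay $L/r$.

Suppose that a small cover exists. In each module, leave spare capacity at least $hL$ on cover chains and at least $L$ on the others, with total exactly $2mL$. Every chain then carries at least $qF_{j+1}$. Feed each hyperedge node with rate $F_{j+1}$ from a cover vertex, and spill the rest. A used path spends at most 1 on cover chains, 1 on another chain, 1 on fast links, and 1 on its exit. So (1) is feasible.

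In the other case, take any flow of rate $R$ with finite delays. Every set of exits carries at least its nominal rate minus $L$. So every leaf receives traffic, and every module of depth $j$ receives at least $F_j-L$. The spare capacities of its chains sum to at most $3mL$. At least $m/2$ of them are therefore at most $6L$, and the corresponding vertices contain a hyperedge. Every way to that hyperedge through the module takes at least $1/6$.

Descending through such hyperedges, we reach a leaf whose traffic has delay at least $h/6$. The gap $h/24$ is an arbitrarily large constant. ■

### Proof of Thm. 5

Scale the link so that $v=1$. Let the random variable $Z$ equal $u_\ell$ with probability $x_\ell/u_\ell$, and 0 with the remaining probability. Then $\mathbb EZ=x$ and $\ell\ge1/(1-u_\ell)\ge1$. In each part, the factor $D'/D$ is absorbed by running the procedure with $\eta/3$.

*(a)* Let $\rho=1+\sqrt2$ and $Y=(1-Z)/(1-x)$, so that $\mathbb EY=1$. Some $\theta\in[1,\rho]$ satisfies $\Pr[Y\le\theta]\ge\theta/\rho$, since otherwise

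$$\mathbb EY>1-\frac1\rho+\int_1^\rho\Big(1-\frac\theta\rho\Big)d\theta=\frac{\rho^2-1}{2\rho}=1.$$

Put the levels with $1-u_\ell>\theta(1-x)$ in class 1. Their load $\sigma$ is at most $\Pr[Y>\theta]\le1-\theta/\rho$. Class 1 has delay $1/(1-\sigma)\le\rho\le\rho\ell$. A level $\ell$ in class 2 has delay

$$\frac1{(1-\sigma)(1-x)}\le\frac{\rho}{\theta(1-x)}\le\frac{\rho}{1-u_\ell}\le\rho\ell.$$

The algorithm tries every threshold on $u_\ell$ and keeps the best.

*A condition for (b) and (c).* The class between consecutive breakpoints $a<b$ has delay $\lambda=1/((1-a)(1-b))$, and $F(\lambda)=\lambda a-g(a)=\lambda ab$. By Lem. 6, it suffices to check for each class that

$$\mathbb E\Big[Z\Big(1-\frac{\rho(1-a)(1-b)}{1-Z}\Big)_+\Big]\le ab. \tag{5}$$

For the last class, $b=x$. The inequalities $(1-y)_+\le1/(4y)$ for $y>0$ and $\mathbb E[Z(1-Z)]\le x(1-x)$ bound the left side by $x/(4\rho(1-a))$. So the last class satisfies (5) whenever

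$$4\rho\,a(1-a)\ge1. \tag{6}$$

*(b)* Let $\rho=4/3$. The first class is $[0,\min(x,1/4)]$, for which the left side of (5) vanishes. If $x>1/4$, the second class is $[1/4,x]$, and it satisfies (6).

*(c)* We verify (5) with $\rho=1+\eta$. If $x>1/2$, the last class is $[1/2,x]$, which satisfies (6).

Let $\nu$ be a median of $Z$. Starting from $[0,\min(x,1/2)]$, bisect every interval whose length exceeds both $\eta/4$ and its distance from $\{0,\nu\}$. At most four intervals of each length are bisected, so we obtain $O(\log(1/\eta))$ classes.

Take a resulting interval $[a,b]$, of length $h$. We have the identity

$$Z\Big(1-\frac{\rho(1-a)(1-b)}{1-Z}\Big)_+-ab=\max\Big\{-ab,\ \frac{(Z-a)(b-Z)-\eta Z(1-a)(1-b)}{1-Z}\Big\}.$$

If $h\le\eta/4$, the right side is never positive, because $(Z-a)(b-Z)\le Zh$ and $(1-a)(1-b)\ge1/4$.

Otherwise, $[a,b]$ is at distance at least $h$ from both $0$ and $\nu$. The right side is always at most $h^2/2$, since $b\le1/2$. With probability at least $1/2$, $Z$ is at distance at least $h$ from $[a,b]$. In that event the right side is at most $-h^2$, since also $ab\ge h^2$. Its expectation is therefore not positive, which is (5). ■
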